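# Supervisory Control of Probabilistic Discrete Event Systems When Reports of Uncontrollable Events Are Randomly Lost or Delayed

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deng, Yang and Qiu proved that a probabilistic specification is achievable under partial observation exactly when it is probabilistic controllable and observable. They left random communication losses and delays open. Their theorem is extended here to channels that randomly lose or delay, without reordering, the reports of uncontrollable events. If intact delivery has positive probability and the plant is closed under the channel, a specification is achievable exactly when an explicit transform of it is a probabilistic controllable and observable sublanguage. The perfect channel gives back the original theorem. A second criterion covers every plant whose controllable events are observable.

For independent losses, polynomial-time criteria are obtained in two regimes. The first is small losses, for closed plants with observable controllable events and specifications that forget old reports. The second is loss probabilities above the sharp threshold $1/2$, for plants in which lossy events can be repeated or omitted freely. In general, achievability is undecidable at every fixed loss probability in $(0,1)$, already for a two-state plant with four events. For closed plants with independent losses and rational data, the existence of a finite-state supervisor is nevertheless decidable.

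## 1 Introduction

Supervisory control of discrete event systems (DESs) goes back to Ramadge and Wonham [1]. Lin and Wonham [2] and Cieslak *et al.* [3] characterized the languages achievable under partial observation. In a probabilistic DES (PDES), a specification prescribes the probabilities of strings as well. Control of fully observed PDESs was studied by Lawford *et al.* [4], [5] and by Kumar and Garg [6].

The closest work to ours is that of Deng, Yang and Qiu [7]. They proved that a probabilistic supervisor observing through a natural projection can achieve a specification if and only if it is probabilistic controllable and observable, and they tested both conditions in polynomial time. They later treated an intersection-based decentralized architecture [8]. The conclusion of [7] poses control under probabilistic communication losses and delays as an open problem.

Lin [9] developed supervisory control with losses and delays, but attached no probabilities to them. Yin [10] considered probabilistic sensor failures for state detection. Fijalkow *et al.* [11] proved that exact matching of a trace distribution is undecidable for labelled Markov decision processes. That result does not address a fixed deterministic plant observed through memoryless losses.

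To our knowledge, no existence criterion for the supervisors of [7] is known over a random channel. The difficulty is that one string of the plant now produces many observations. The specification then prescribes only averages of control decisions, and these averages are coupled across strings.

We address the problem for channels that carry the reports of uncontrollable events. Theorem 1 contains the main theorem of [7] and extends it to random channels under which the plant is closed and intact delivery is possible. Theorem 2 removes both hypotheses when the controllable events are observable. For independent losses, Theorems 3–5 give decidable cases, and Theorem 6 shows that no decidable criterion covers all cases.

Several tools come from other areas. The inverse of an erasure channel, and its change of behavior at $1/2$, are known from population recovery [12], [13]. Theorem 2 uses the sequence form of strategies [14]. The induction behind Theorem 3 follows those for the Lovász local lemma and lattice gases [15]. Theorem 5 relies on the determinization theorem of Bell and Smertnig [16]. Theorem 6 encodes Diophantine equations in letter counts, as Seki [17] did.

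Section 2 fixes notation, and Section 3 describes the closed loop. Section 4 gives the existence theorems and algorithms. Section 5 proves undecidability, and Section 6 concludes. Two technical proofs are in the appendices.

## 2 Notation and Preliminaries

**Definition 1.** A PDES is a tuple $G=\{X,x_0,\Sigma,\delta,\rho\}$ with finite state and event sets $X$ and $\Sigma$ and a partial transition function $\delta$. The probability $\rho(x,\sigma)$ is positive exactly when $\delta(x,\sigma)$ is defined, and $\sum_\sigma\rho(x,\sigma)\le1$. The value $L_G(s)$ is the product of the probabilities along the path of $s$, or $0$ if there is no such path.

We write $D=\{s:L_G(s)>0\}$. The sets of controllable, uncontrollable and observable events are $\Sigma_c$, $\Sigma_{uc}$ and $\Sigma_o$. The natural projection is $P:\Sigma^*\to\Sigma_o^*$.

A *specification* is the language $L=L_H$ of a PDES $H=\{Q,q_0,\Sigma,\delta_H,\rho_H\}$ such that $L\subseteq L_G$. This means that, after every string of $H$, each event is at most as probable in $H$ as in $G$. We describe $L$ by its *density* and its *ratios*:
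$$f(s)=\frac{L(s)}{L_G(s)}\quad(s\in D),\qquad r(s,\sigma)=\frac{f(s\sigma)}{f(s)}\quad(s\sigma\in D,\ f(s)>0).$$
A ratio equals $\rho_H(q,\sigma)/\rho(x,\sigma)$, where $q$ and $x$ are the states reached by $s$.

**Definition 2.** For $F:D\to\mathbb R$ with $F(\epsilon)=1$, consider the following conditions, imposed whenever the strings involved lie in $D$.

- **(I)** $0\le F(s\sigma)\le F(s)$.
- **(C)** $F(s\sigma)=F(s)$ for $\sigma\in\Sigma_{uc}$.
- **(O)** $F(s_1\sigma)F(s_2)=F(s_2\sigma)F(s_1)$ for $\sigma\in\Sigma_c$ and $P(s_1)=P(s_2)$.

Condition (I) says that $F\cdot L_G$ is a *probabilistic sublanguage* of $L_G$. Given (I), conditions (C) and (O) are the *probabilistic controllability* and *probabilistic observability* of [7].

A supervisor draws a fresh control pattern at every step, from a distribution that depends on its observation. The probability of a disabled event goes to termination. By [7, Theorem 1], a supervisor can be identified with its scaling-factor function $K:\Sigma_o^*\to[0,1]^\Sigma$. Here $K(t)(\sigma)$ is the probability of enabling $\sigma$, which is $1$ for $\sigma\in\Sigma_{uc}$. Put
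$$F_K(\sigma_1\cdots\sigma_n)=\prod_{i=1}^nK(P(\sigma_1\cdots\sigma_{i-1}))(\sigma_i).$$
With perfect communication, the controlled language is $F_K\cdot L_G$.

The next lemma is [7, Theorem 2]. We repeat the short proof because we need it for functions that no finite PDES generates.

**Lemma 1.** *Let $F:D\to\mathbb R$ and $F(\epsilon)=1$. Then $F=F_K$ on $D$ for some supervisor $K$ if and only if (I), (C) and (O) hold.*

**Proof.** Necessity follows from the product formula. Conversely, set
$$K(P(s))(\sigma)=F(s\sigma)/F(s)\qquad(s\sigma\in D,\ F(s)>0),\tag{1}$$
and set all other factors to $1$. The three conditions make $K$ a well-defined supervisor. Since $F(s)=0$ implies $F(s\sigma)=0$, induction on length gives $F_K=F$. ∎

## 3 Probabilistic Supervisor over a Random Channel

In this section we compute the controlled language and then invert the effect of the channel. Fix a set $\Sigma_N\subseteq\Sigma_o\cap\Sigma_{uc}$ of *networked* events. All other events are *local*. Observable local events are seen at once.

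**Definition 3.** Each occurrence of a networked event appends a report to a queue. After each event, a *channel* randomly drops some queued reports and delivers some from the front of the queue. The law of these choices may depend on the events so far and on the channel's earlier choices, but on nothing else.

The *perceived string* $u$ lists the local events and the deliveries in temporal order, and the supervisor observes $P(u)$. The law of $u$ after the event string $s$ is denoted by $W(u|s)$.

This definition allows correlated losses and unbounded delays.

**Proposition 1.** *The probability that the controlled plant executes $s$ is*
$$L^W_{K/G}(s)=L_G(s)\sum_uW(u|s)F_K(u).\tag{2}$$

**Proof.** Fix $s=\sigma_1\cdots\sigma_n$ and channel choices that produce $u$. Let $t_{i-1}$ be the observation just before $\sigma_i$. The joint probability of $s$ and these choices is the product of $L_G(s)$, the channel's probability of the choices, and $\prod_iK(t_{i-1})(\sigma_i)$.

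Networked events contribute $1$ to the last product and to $F_K(u)$. A local event $\sigma_i$ occurs in $u$ after a prefix with projection $t_{i-1}$. Hence the last product is $F_K(u)$. Summing over the choices gives (2). ∎

We call $L$ *achievable* if $L=L^W_{K/G}$ for some $K$.

Write $u\prec s$ if $u$ results from $s$ by one or more steps, each of which deletes a networked event or moves one past the local event on its right. Each step shortens the string or increases the sum of the positions of its networked events. Thus $\prec$ is a strict partial order in which every string has finitely many predecessors. If $W(u|s)>0$, then $u=s$ or $u\prec s$.

**Definition 4.** The plant is *closed* under $W$ if $s\in D$ and $W(u|s)>0$ imply $u\in D$. Suppose that it is closed and that $W(s|s)>0$ for all $s\in D$. The *compensated density* is defined on $D$ by the recursion
$$f^\sharp(s)=\frac{f(s)-\sum_{u\in D,\,u\prec s}W(u|s)f^\sharp(u)}{W(s|s)}.\tag{3}$$
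The *compensated specification* is $L^\sharp=f^\sharp\cdot L_G$, extended by zero outside $D$. It may take negative values.

Every plant is closed under the perfect channel. A plant with $D=\Sigma^*$ is closed under every channel.

**Definition 5.** A channel has *independent losses* if each report of $b\in\Sigma_N$ is lost independently with probability $\lambda_b\in(0,1)$ and is otherwise delivered at once. Put $p_b=1-\lambda_b$ and $\kappa_b=\lambda_b/p_b$.

Let $N(s)$ be the set of networked positions of $s$. For $J\subseteq N(s)$, let $s\setminus J$ be $s$ with those positions deleted, and let $\lambda_J$ be the product of their loss probabilities. Let $\pi(s)$ be the product of the delivery probabilities over $N(s)$.

**Proposition 2.** *For independent losses and a closed plant,*
$$f^\sharp(s)=\frac1{\pi(s)}\sum_{J\subseteq N(s)}(-1)^{|J|}\lambda_Jf(s\setminus J).\tag{4}$$

**Proof.** By (3),
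$$f(s\setminus J)=\sum_{J\subseteq I\subseteq N(s)}\lambda_{I\setminus J}\,\pi(s\setminus I)f^\sharp(s\setminus I).$$
Substitute this into the right side of (4). The term indexed by $I$ acquires the factor $\sum_{J\subseteq I}(-1)^{|J|}$, which vanishes unless $I=\varnothing$. ∎

**Remark 1.** We call (4) *signed thinning*. Each occurrence of $b$ is kept with weight $1/p_b$ or deleted with weight $-\kappa_b$, and these two weights sum to $1$.

It also has a matrix form. Let $M_\sigma$ be the transition matrix of $\sigma$ on $X\times Q$, with weights $\rho_H(q,\sigma)/\rho(x,\sigma)$, and let $e$ be the unit row vector at $(x_0,q_0)$. Put $M^\sharp_b=(M_b-\lambda_b\mathrm{Id})/p_b$ for $b\in\Sigma_N$, and $M_\sigma^\sharp=M_\sigma$ for local events. Then, on $D$,
$$f^\sharp(\sigma_1\cdots\sigma_n)=eM^\sharp_{\sigma_1}\cdots M^\sharp_{\sigma_n}\mathbf 1.\tag{5}$$

## 4 Networked Supervisory Control Theory of PDESs

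We first treat general channels. We then derive simpler criteria and algorithms for independent losses.

### 4.1 Networked Controllability and Observability Theorem

**Theorem 1.** *Let $G$ be closed under $W$, and let $W(s|s)>0$ on $D$. Then $L$ is achievable if and only if $L^\sharp$ is a probabilistic sublanguage of $L_G$ that is probabilistic controllable and observable. In that case, (1) with $F=f^\sharp$ gives a supervisor.*

**Proof.** By (2), a supervisor $K$ achieves $L$ exactly when $F=F_K$ solves
$$f(s)=\sum_uW(u|s)F(u)\qquad(s\in D).$$
By closure, this system involves only the values of $F$ on $D$. It is triangular with respect to $\prec$ and has a positive diagonal, so its unique solution is $f^\sharp$. Thus $K$ achieves $L$ exactly when $F_K=f^\sharp$ on $D$. Now apply Lemma 1. ∎

**Remark 2.** For the perfect channel, the hypotheses hold for every plant and $L^\sharp=L$. Theorem 1 is then the main theorem of [7], with no restriction on $\Sigma_c$ or $\Sigma_o$.

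**Example 1.** Let $G$ have one state and two observable events $b,c$, with $\Sigma_N=\{b\}$, $\Sigma_c=\{c\}$ and independent losses of probability $\lambda$. Let $r(s,b)=1$. Let $r(s,c)=1/2$ if $s$ ends in $b$, and $r(s,c)=1$ otherwise.

Signed thinning deletes a whole run $b^j$ with weight $(-\kappa)^j$. Thus each maximal factor $b^jc$ contributes $(1+(-\kappa)^j)/2$ to $f^\sharp$. By Theorem 1, $L$ is achievable exactly when $\lambda\le1/2$, and a supervisor is
$$K(t)(c)=\frac{1+(-\kappa)^j}{2},$$
where $j$ is the number of trailing $b$'s in $t$. For $0<\lambda<1/2$ these infinitely many values are forced, so no finite-state supervisor works.

Next we drop the hypotheses of Theorem 1 and assume $\Sigma_c\subseteq\Sigma_o$ instead. For a finitely supported $y:D\to\mathbb R$ and $t\in\Sigma_o^*$, define
$$z_y(t)=\sum_sy(s)\sum_{u:P(u)=t}W(u|s),$$
$$V_y(t)=z_y(t)+\sum_{\sigma\in\Sigma_o\setminus\Sigma_c}V_y(t\sigma)+\sum_{\sigma\in\Sigma_c}\max\{0,V_y(t\sigma)\}.$$
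The recursion starts from $V_y(t)=0$ for $t$ longer than every string in the support of $y$.

**Theorem 2.** *Let $\Sigma_c\subseteq\Sigma_o$, and let the plant and the channel be arbitrary. Then $L$ is achievable if and only if every finitely supported $y$ satisfies*
$$\sum_sy(s)f(s)\le V_y(\epsilon).\tag{6}$$

**Proof.** Let $\mathcal F$ be the set of functions $F:\Sigma_o^*\to[0,1]$ with $F(\epsilon)=1$ that satisfy (I) and (C) on $\Sigma_o^*$. It is convex, and it is compact in the product topology. By (1), it consists of the restrictions of the functions $F_K$.

Unobservable events are uncontrollable, so $F_K(u)=F_K(P(u))$. By (2), the closed-loop densities therefore form a continuous linear image of $\mathcal F$, which is a compact convex subset of $\mathbb R^D$. Continuous linear functionals on $\mathbb R^D$ are finitely supported. By the Hahn–Banach separation theorem, $f$ belongs to this image exactly when
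$$\sum_sy(s)f(s)\le\max_{F\in\mathcal F}\sum_tz_y(t)F(t)\quad\text{for all finitely supported }y.$$

Backward induction, using (I) and (C), gives $\sum_wz_y(tw)F(tw)\le F(t)V_y(t)$. Equality holds for the supervisor that enables a controllable $\sigma$ at $t$ exactly when $V_y(t\sigma)>0$. Hence the maximum is $V_y(\epsilon)$. ∎

**Example 2.** For the robot in [7, Example 3], $D$ consists of the prefixes of
$$(\sigma_3\sigma_1+\sigma_3\sigma_2+\sigma_4\sigma_2+\sigma_5\sigma_1)^*.$$
Here $\Sigma_c=\{\sigma_1,\sigma_2\}$ and $\Sigma_o=\{\sigma_1,\sigma_2,\sigma_3\}$. Each factor $\sigma_3\sigma_1$ multiplies the density by $0.8$. Let $\sigma_3$ be lost independently with probability $\lambda$. This plant is not closed.

Taking $y(\sigma_5\sigma_1)=\lambda$ and $y(\sigma_3\sigma_1)=-1$ gives $V_y(\epsilon)=0$, so (6) requires $\lambda\le0.8$. This is also sufficient: enable $\sigma_1$ with probability $(0.8-\lambda)/(1-\lambda)$ when the observation ends in $\sigma_3$, and set all other factors to $1$.

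### 4.2 Criteria for Small and Heavy Losses

From now on the channel has independent losses.

**Lemma 2.** *An achievable specification is probabilistic controllable. If $\Sigma_c\subseteq\Sigma_o$, it is also probabilistic observable.*

*Conversely, let $G$ be closed, let $\Sigma_c\subseteq\Sigma_o$, and let $L$ have both properties. Then $L$ is achievable if and only if*
$$0\le f^\sharp(s\sigma)\le f^\sharp(s)\qquad(s\sigma\in D,\ \sigma\in\Sigma_c).\tag{7}$$

**Proof.** Appending an uncontrollable event does not change the sum in (2), which gives (C) for $f$. If $\Sigma_c\subseteq\Sigma_o$, that sum depends only on $P(s)$, which gives (O).

For the converse, induction on $|P(s)|$, using (I), (C) and (O), shows that $f(s)$ depends only on $P(s)$. By (4) the same holds for $f^\sharp$, so $f^\sharp$ satisfies (O). It satisfies (C) because $f$ does and the thinning weights sum to $1$. Given (C), condition (I) reduces to (7). Apply Theorem 1. ∎

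**Definition 6.** The specification is *loss-consistent* if, for all $s\sigma\in D$ with $\sigma\in\Sigma_c$ and all $u=s\setminus J$,
$$f(s\sigma)=0\Rightarrow f(u\sigma)=0,\qquad f(s\sigma)=f(s)\Rightarrow f(u\sigma)=f(u).$$
It has *report memory* $k\ge1$ if $r(vbw,\sigma)=r(vw,\sigma)$ whenever $b\in\Sigma_N$, $\sigma\in\Sigma_c$, $|P(w)|\ge k$, and both sides are defined.

Loss consistency says that decisions taken with certainty survive losses. Report memory limits only the dependence on networked events.

Fix $\eta\in(0,1/2]$ such that every ratio other than $0$ and $1$ lies in $[\eta,1-\eta]$.

**Theorem 3.** *Let $G$ be closed, let $\Sigma_c\subseteq\Sigma_o$, and let $L$ have report memory $k$. Suppose that*
$$0<\lambda_b\le\frac{\eta^{k+1}}{6k}\qquad(b\in\Sigma_N).$$
*Then $L$ is achievable if and only if it is probabilistic controllable, probabilistic observable and loss-consistent.*

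**Proof.** Suppose that $K$ achieves $L$. Lemma 2 gives the first two properties.

By (2), $f(s\sigma)$ is an average, with positive weights, of the numbers $F_K((s\setminus J)\sigma)\ge0$. If it vanishes, all these numbers vanish. Then so does $f(u\sigma)$, which averages some of them. The same argument applied to $F_K(s\setminus J)-F_K((s\setminus J)\sigma)\ge0$ gives the second implication in Definition 6.

For sufficiency, Appendix A proves (7), and Lemma 2 applies. ∎

The loss bound is uniform over strings of every length, and the specification is met exactly.

For heavy losses, call $G$ *burst-closed* if $vbw\in D$ with $b\in\Sigma_N$ implies $vb^nw\in D$ for all $n\ge0$. This holds whenever $D=\Sigma^*$.

**Theorem 4.** *Let $G$ be burst-closed, and let $\lambda_b>1/2$ for all $b\in\Sigma_N$. Then $L$ is achievable if and only if it is probabilistic controllable and is probabilistic observable with respect to $\Sigma_o\setminus\Sigma_N$. The conclusion can fail at every loss probability in $(0,1/2]$.*

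**Proof.** For sufficiency, Lemma 1 gives a supervisor that ignores all reports.

Suppose that $K$ achieves $L$. Fix $vbw\in D$ with $b\in\Sigma_N$, write $\lambda=\lambda_b$ and $p=p_b$, and put $\varphi(n)=f(vb^nw)$. By Lemma 2, every ratio of $b$ is $1$. So either $\varphi=0$, or $\varphi(n)$ is determined by the states of $G$ and $H$ after $vb^n$. In both cases $\varphi$ is eventually periodic.

Condition on the number of delivered reports in the displayed run $b^n$. Equation (2) gives
$$\varphi=U\psi,\qquad (U\psi)(n)=\sum_{j=0}^n\binom njp^j\lambda^{n-j}\psi(j),$$
where $\psi(j)\in[0,1]$ does not depend on $n$.

Let $S$ be the left shift on sequences. The map $U$ is injective because it is triangular, and Pascal's rule gives $SU=U(\lambda+pS)$. Eventual periodicity means that $\chi(S)\varphi=0$ for some polynomial $\chi(z)=z^m(z^d-1)$ with $d\ge1$. Hence
$$\chi(\lambda+pS)\psi=0.$$

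The root $1$ of $\chi$ is simple. Every other root $\zeta$ satisfies $|\lambda-\zeta|>p$. For $\zeta=0$ this is the hypothesis $\lambda>1/2$. For a root of unity it holds because $1$ is the unique point of the unit circle nearest to $\lambda$.

Since $pS$ has norm $p$ on bounded complex sequences, each corresponding factor $\lambda-\zeta+pS$ is invertible there. Cancelling these factors leaves $p(S-1)\psi=0$. Thus $\psi$ and $\varphi$ are constant, and $f(vbw)=f(vw)$.

Let $s^\circ$ be $s$ with all networked events erased, and put $K'(t)=K(t^\circ)$. Then
$$f(s)=f(s^\circ)=F_K(s^\circ)=F_{K'}(s).$$
Lemma 1, with observable set $\Sigma_o\setminus\Sigma_N$, proves necessity.

Finally, the specification of Example 1 is achievable for every $\lambda\le1/2$, although $r(\epsilon,c)\ne r(b,c)$. ∎

### 4.3 Verification Algorithms

The criterion of Theorem 4 is checked by the polynomial algorithms of [7]. Theorem 3 needs one further test.

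**Algorithm 1 (loss consistency).**

1. Complete $H$ with an absorbing state that represents $f=0$. Form the accessible product of its transition structure with that of $G$.
2. For each product transition $z\xrightarrow{b}z'$ with $b\in\Sigma_N$, make $(z',z)$ an initial pair. Explore the pairs reachable by applying the same event to both components.
3. Reject if some reachable pair and controllable event violate an implication in Definition 6. Otherwise accept.

The product state after $s$ determines whether $f(s\sigma)=0$ and whether $f(s\sigma)=f(s)$. The pairs explored are exactly those reached by a string and a copy of it with one deletion. In a closed plant, single deletions suffice by induction. The algorithm is therefore correct, and it takes $O(|X|^2|Q|^2|\Sigma|)$ steps.

Call $K$ *finite-state* if $K(t)$ is determined by the state that some deterministic finite automaton reaches on $t$. Example 1 shows that this is a real restriction.

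We use the following result of Bell and Smertnig [16, Theorem 1]. *It is decidable whether a weighted automaton over $\mathbb Q$ is equivalent to a deterministic one, with initial and terminal weights allowed. If it is, such an automaton is computable.*

**Algorithm 2 (finite-state supervisor).**

1. Form the product of the weighted automaton (5) with the transition structure of $G$. It computes $f^\sharp$ on $D$ and $0$ elsewhere. Reject if it has no deterministic equivalent.
2. Compute a deterministic equivalent. Send its missing and zero-weight transitions to a sink of terminal weight $0$, and again take the accessible product with the transition structure of $G$. The state after $s$ now determines whether $f^\sharp(s)=0$ and, if not, each quotient $f^\sharp(s\sigma)/f^\sharp(s)$.
3. Check (I): all quotients must lie in $[0,1]$, and states of value zero must lead only to such states.
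4. Multiply the quotients by $\rho$ to obtain a PDES generating $L^\sharp$. Test (C) and (O) by the algorithms of [7]. Accept if all tests succeed.

**Theorem 5.** *For a closed plant, independent losses and rational probabilities, Algorithm 2 decides whether a finite-state supervisor achieves $L$.*

**Proof.** Suppose that the algorithm accepts. By Theorem 1, formula (1) with $F=f^\sharp$ gives a supervisor achieving $L$. Its value at $t$ is determined by the set of states in Step 2 reached by strings with projection $t$. It is therefore finite-state.

Conversely, let a finite-state $K$ achieve $L$. Then $F_K=f^\sharp$ on $D$. Take the product of the automaton of $K$ with the transition structure of $G$. Weight its transitions by $K$, and keep the part reachable through nonzero weights.

This deterministic automaton computes the function in Step 1. Its weights are quotients of values of $f^\sharp$, so they are rational. Step 1 therefore succeeds, and the remaining tests succeed by Theorem 1. ∎

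## 5 Undecidability of Supervisor Existence

We now show that the polynomial verification of [7] has no counterpart for general specifications.

Let $\Sigma=\Sigma_o=\{a,b,c,d\}$, $\Sigma_c=\{c,d\}$ and $\Sigma_N=\{b\}$, with loss probability $\lambda$. The plant $G_1$ has one state and allows every string. The plant $G_2$ has two states and allows the strings with no factor $bb$. All their transitions have probability $1/4$. Both plants are closed.

**Theorem 6.** *Let $(G,\Lambda)$ be either $(G_1,1/2)$, or $(G_2,\Lambda)$ with rational $\Lambda\in[1/2,1)$. From a polynomial $R\in\mathbb Z[x_1,\dots,x_m]$ one can compute a probabilistic controllable and observable specification $L_R$, with rational probabilities, such that:*

1. *If $R$ has no zero in $\mathbb N^m$, then $L_R$ is achievable for every $\lambda\in(0,\Lambda]$.*
2. *If $R$ has such a zero, then $L_R$ is achievable for no $\lambda\in(0,1)$.*

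*Consequently, achievability is undecidable on $G_2$ for every fixed $\lambda\in(0,1)$. On $G_1$ it is undecidable for every fixed $\lambda\in(0,1/2]$ and decidable in polynomial time for $\lambda>1/2$.*

For a function $h$ on words over an auxiliary alphabet $\Gamma$, let $h^\flat$ be its signed thinning at loss probability $1/3$, applied to all letters. Thus each letter is kept with weight $3/2$ or deleted with weight $-1/2$. The following lemma is proved in Appendix B.

**Lemma 3.** *If $R(0)\ne0$, one can compute an alphabet $\Gamma$ and a finite-state function $h:\Gamma^*\to\mathbb Q\cap[0,1]$ such that $h^\flat\le1$ everywhere, and $h^\flat\ge0$ everywhere exactly when $R$ has no zero in $\mathbb N^m$.*

The reduction uses long blocks of reports to imitate the loss probability $1/3$, whatever the value of $\lambda$.

**Proof of Theorem 6.** If $R(0)=0$, replace $R$ by $x_1-1$. Take $h$ from Lemma 3 and put $\omega=1-\Lambda$. Let $\gamma_1,\gamma_2,\dots$ list $\Gamma$ periodically. For a finite index set $I$, let $\gamma_I$ be the corresponding subword.

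*The specification.* Write $s\in\{a,b,c\}^*$ as
$$s=w_1aw_2a\cdots w_\ell aw_{\ell+1},\qquad w_i\in\{b,c\}^*.$$
Each *round* $w_i$ consists of *cells* $b^jc$, followed by a possibly empty run of $b$'s. A round is *damaged* if one of its cells has $j=0$. Let $\Delta(s)$ be the number of damaged rounds, and let $I(s)$ be the set of indices $i\le\ell$ of undamaged rounds. Define, on $D$,
$$f(s)=\omega^{|s|_c}3^{-\Delta(s)},\qquad f(sdv)=f(s)\,h(\gamma_{I(s)})\quad(v\in\Sigma^*).$$

Before the first $d$, the ratio of $c$ is $\omega$ or $\omega/3$. The ratio of the first $d$ is a value of $h$, and all other ratios are $1$. A finite automaton computes these ratios. It stores the round number modulo $|\Gamma|$, the state of the automaton for $h$, and whether the round is damaged, the current cell contains a $b$, or a $d$ has occurred.

So $L_R=f\cdot L_G$ is a specification. It satisfies (C), and (O) holds because all events are observable.

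*Its compensated density.* Under signed thinning, a cell $b^jc$ retains at least one $b$ with total weight $1-(-\kappa)^j$. Let $y_i$ be the product of these weights over the cells of $w_i$. After thinning, round $i$ is undamaged with weight $y_i$ and damaged with weight $1-y_i$. Rounds are thinned independently, so
$$f^\sharp(s)=\omega^{|s|_c}\prod_{i=1}^{\ell+1}\Big(y_i+\frac{1-y_i}3\Big)=\omega^{|s|_c}\prod_{i=1}^{\ell+1}\frac{1+2y_i}3.\tag{8}$$

Suppose that all $y_i\ge0$, and put $\theta_i=2y_i/(1+2y_i)\in[0,1)$. In the expansion of $f^\sharp(sdv)/f^\sharp(s)$, the letter $\gamma_i$ enters the argument of $h$ with weight $\frac32\theta_i$. It is omitted with weight $(1-\theta_i)-\frac12\theta_i$. This amounts to keeping it with probability $\theta_i$ and then applying the weights $3/2$ and $-1/2$. Therefore
$$f^\sharp(sdv)=f^\sharp(s)\,\mathbb E\,h^\flat(\gamma_I),\tag{9}$$
where $I$ contains each $i\le\ell$ independently with probability $\theta_i$.

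*Case 1: $R$ has no zero and $\lambda\le\Lambda$.* Every cell weight lies in $[0,1/\omega]$. On $G_1$ this follows from $\kappa\le1$ and $\omega=1/2$. On $G_2$ the weight is $0$ or $1/(1-\lambda)$.

Appending $c$ multiplies $y_{\ell+1}$ by a cell weight, so (8) gives $0<f^\sharp(sc)\le f^\sharp(s)$. Since $0\le h^\flat\le1$, equation (9) gives $0\le f^\sharp(sd)\le f^\sharp(s)$. After the first $d$, the value of $f^\sharp$ stays constant. Thus (7) holds, and $L_R$ is achievable.

*Case 2: $R$ has a zero.* Some word has negative $h^\flat$. By periodicity, it equals $\gamma_{I_0}$ for some $\ell$ and some $I_0\subseteq\{1,\dots,\ell\}$. Choose $w_i=(bc)^n$ for $i\in I_0$, $w_i=c$ for the other $i\le\ell$, and $w_{\ell+1}=\epsilon$. The string $sd$ belongs to both plants.

For any $\lambda\in(0,1)$ and $i\in I_0$, we have $y_i=(1-\lambda)^{-n}$, so $\theta_i\to1$ as $n\to\infty$. For the other $i\le\ell$, we have $\theta_i=0$. By (9), $f^\sharp(sd)<0$ for large $n$. Hence $L_R$ is not achievable.

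No algorithm decides whether an integer polynomial has a zero in nonnegative integers [18]. This gives both undecidability claims, with $\Lambda\ge\lambda$ chosen for $G_2$. The decidable case follows from Theorem 4. ∎

**Remark 3.** Every $L_R$ is achievable with perfect communication. Thus it is undecidable even whether a specification that passes the tests of [7] tolerates some positive loss probability.

## 6 Conclusions

We have extended the probabilistic controllability and observability theorem to random losses and delays of reports of uncontrollable events.

1. Supervisor existence is characterized for closed plants when intact delivery has positive probability, and for all plants whose controllable events are observable.
2. For independent losses, the criteria are polynomial-time under the hypotheses of Theorem 3 or Theorem 4. Finite-state existence is decidable for closed plants with rational data.
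3. Unrestricted existence is undecidable at every loss probability in $(0,1)$. On the one-state plant $G_1$, the boundary of decidability is exactly $1/2$.

We have not obtained a criterion for plants that are not closed and also have unobservable controllable events. Lost reports of controllable events, unreliable control channels, and decidability for delays without losses also remain open here.

## Appendix A: Sufficiency in Theorem 3

Assume the hypotheses and the three properties in Theorem 3. Put $B=\eta^{-k}$ and $\bar\lambda=\eta^{k+1}/(6k)$. Positions keep their names when other positions are deleted.

**Lemma 4.** *Let $s\in D$.*

1. *If $f(s)=0$, then $f(s\setminus J)=0$ for all $J\subseteq N(s)$.*
2. *If $s\sigma\in D$ and $\sigma\in\Sigma_c$, there are $\alpha\in[0,1]$ and a set $T$ of at most $k$ positions such that*
$$f((s\setminus J)\sigma)=\alpha f(s\setminus J)\qquad(J\subseteq N(s)\setminus T).$$
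3. *If $i\in N(s)$, there are $\alpha\in[0,1]$ and a set $T$ of at most $2k$ positions such that*
$$f(s\setminus(J\cup\{i\}))=B\alpha f(s\setminus J)\qquad(J\subseteq N(s)\setminus(T\cup\{i\})).$$

**Proof.** 1) By (C), the shortest prefix of $s$ with density zero ends in a controllable event. Apply loss consistency to this prefix, and then (I).

We record a consequence, for $v\sigma\in D$ and $\sigma\in\Sigma_c$.

(∗) *If $f(v\setminus J)>0$ and each position of $J$ is followed in $v$ by $k$ observable positions outside $J$, then $r(v\setminus J,\sigma)=r(v,\sigma)$.*

To see this, delete the positions one at a time. All intermediate densities are positive by part 1, so report memory applies at each step.

2) If $f(s)=0$, take $\alpha=0$ and $T=\varnothing$. Otherwise take $\alpha=r(s,\sigma)$, and let $T$ consist of the last $k$ observable positions, or all of them if there are fewer. If $f(s\setminus J)=0$, both sides vanish. Otherwise use (∗).

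3) If $f(s\setminus\{i\})=0$, take $\alpha=0$ and $T=\varnothing$. Otherwise $f(s)>0$, and we put $\alpha=f(s\setminus\{i\})/(Bf(s))$. Deleting $i$ changes at most $k$ ratios, because controllable events are observable. Each of these grows by a factor of at most $1/\eta$. Hence $\alpha\le1$.

Let $T$ consist of the $k$ nearest observable positions on each side of $i$, as far as they exist. Put $u=s\setminus J$, $s'=s\setminus\{i\}$ and $u'=u\setminus\{i\}$. We must show that
$$f(u')f(s)=f(s')f(u).$$
If $f(u)=0$, this follows from part 1. Otherwise we prove it for corresponding prefixes, by induction along $s$. The induction hypothesis makes the prefix of $u'$ positive, so the next ratios are defined in all four strings. Uncontrollable events contribute $1$. At a controllable position $j$ there are three cases.

- If $j<i$, the ratios agree in $s$ and $s'$, and they agree in $u$ and $u'$.
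- If $j>i$ and at least $k$ observable positions lie between $i$ and $j$, then $k$ of them belong to $T$. The same two equalities follow from (∗).
- Otherwise no position of $J$ lies between $i$ and $j$. Every position of $J$ before $i$ is followed by the $k$ positions of $T$ to the left of $i$. By (∗), the ratios agree in $s$ and $u$, and they agree in $s'$ and $u'$.

Each case preserves the identity. ∎

For $A\subseteq N(s)$, a *test* for $(s,A)$ is a function of $J\subseteq A$ of one of two kinds:

- $\phi(J)=f((s\setminus J)\sigma)$, where $s\sigma\in D$ and $\sigma\in\Sigma_c$;
- $\phi(J)=f(s\setminus(J\cup\{i\}))/B$, where $i\in N(s)\setminus A$.

Lemma 4 assigns $\alpha$ and $T$ to each test. Define
$$Z(s,A)=\sum_{J\subseteq A}(-1)^{|J|}\lambda_Jf(s\setminus J),\qquad Z_\phi(s,A)=\sum_{J\subseteq A}(-1)^{|J|}\lambda_J\phi(J).$$

**Lemma 5.** *For every $s\in D$ and $A\subseteq N(s)$ we have $Z(s,A)\ge0$, and every test satisfies*
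$$|Z_\phi(s,A)-\alpha Z(s,A)|\le\eta Z(s,A).$$

**Proof.** We use induction on $|A|$, simultaneously for all strings and tests. The case $A=\varnothing$ follows from Lemma 4.

Let $A'\subsetneq A$ and $j\in A\setminus A'$. The induction hypothesis, with a test of the second kind, gives
$$0\le Z(s\setminus\{j\},A')\le(1+\eta)B\,Z(s,A')\le\tfrac32B\,Z(s,A').\tag{10}$$
Since $\frac32B\bar\lambda\le1/(8k)$, it follows that
$$Z(s,A'\cup\{j\})=Z(s,A')-\lambda_{\{j\}}Z(s\setminus\{j\},A')\ge\Big(1-\frac1{8k}\Big)Z(s,A').\tag{11}$$
In particular, $Z(s,A)\ge0$.

Now fix a test. List $T\cap A$ as $j_1,\dots,j_n$, where $n\le2k$, and put $A_l=A\setminus\{j_1,\dots,j_l\}$. Repeated use of (11) gives $Z(s,A_l)\le\frac43Z(s,A)$.

The difference $\phi(J)-\alpha f(s\setminus J)$ vanishes if $J$ misses $T$. Grouping the other sets $J$ by the first $j_l$ they contain gives
$$Z_\phi(s,A)-\alpha Z(s,A)=-\sum_{l=1}^n\lambda_{\{j_l\}}\big[Z_{\phi_l}(s_l,A_l)-\alpha Z(s_l,A_l)\big].$$
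Here $s_l=s\setminus\{j_l\}$, and $\phi_l(J)=\phi(J\cup\{j_l\})$ is a test for $(s_l,A_l)$.

The constant of $\phi_l$ differs from $\alpha$ by at most $1$. By the induction hypothesis and (10), each bracket therefore has absolute value at most
$$(1+\eta)Z(s_l,A_l)\le\tfrac94B\,Z(s,A_l)\le3B\,Z(s,A).$$
The whole sum has absolute value at most $6k\bar\lambda B\,Z(s,A)=\eta Z(s,A)$. ∎

To prove (7), take $A=N(s)$ and $\phi(J)=f((s\setminus J)\sigma)$. By (4), $Z=\pi(s)f^\sharp(s)$ and $Z_\phi=\pi(s)f^\sharp(s\sigma)$.

If $f(s\sigma)=0$, loss consistency gives $Z_\phi=0$. If $f(s\sigma)=f(s)$, it gives $Z_\phi=Z$. Otherwise $\alpha=r(s,\sigma)\in[\eta,1-\eta]$. In all three cases Lemma 5 yields $0\le Z_\phi\le Z$, which is (7). ∎

## Appendix B: Proof of Lemma 3

Let $\Gamma=\{\alpha_1,\dots,\alpha_m,\beta_2,\beta_3,\beta_4\}$. Each $\alpha_i$ has *type* $1$, and $\beta_j$ has type $j$. We build $h$ from one term that carries the polynomial and six terms that detect unwanted words.

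**The polynomial term.** Put
$$E(t)=R(|t|_{\alpha_1},\dots,|t|_{\alpha_m})^2-1.$$
It is negative exactly when the letter counts form a zero of $R$. Since $|E(t)|$ has an explicit polynomial bound in $|t|$, we can compute a rational $\nu>0$ such that
$$\tilde g(t)=\nu\left(-\tfrac12\right)^{|t|}E(t)\quad\text{satisfies}\quad|\tilde g(t)|\le\tfrac14\,2^{-|t|/2}.\tag{12}$$

Let $g(t)$ be the expectation of $\tilde g$ when each letter of $t$ is deleted independently with probability $1/3$. Then $|g|\le1/4$, and the inversion in Proposition 2 gives $g^\flat=\tilde g$.

The function $g$ has finite support. Indeed, let $\xi_j$ indicate that position $j$ is kept. The random value of $\tilde g$ is $\prod_j(-1/2)^{\xi_j}$ times a polynomial in the $\xi_j$ of degree at most $2\deg R$. If $|t|>2\deg R$, every monomial omits some $\xi_j$. Its contribution to the expectation then contains the factor
$$\mathbb E\left(-\tfrac12\right)^{\xi_j}=\tfrac13-\tfrac23\cdot\tfrac12=0.$$
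Thus $g(t)=0$ for such $t$, and a finite automaton for $g$ is computable.

**The detecting terms.** For types $i<j$, let $t_{ij}$ be the sequence of types in $t$, restricted to $\{i,j\}$. Put $h_{ij}(t)=0$ if $t_{ij}$ is empty, $2/3$ if it ends in $i$, and $1/3$ if it ends in $j$. These functions are finite-state.

The value $y=h_{ij}^\flat(t)$ starts at $0$. Because the thinning weights sum to $1$, appending a letter acts as
$$\text{type }i:\ y\mapsto1-\frac y2,\qquad\text{type }j:\ y\mapsto\frac{1-y}2.$$
Other letters leave $y$ unchanged. So $y$ stays in $[0,1]$, and appending the types $ij$ divides it by $4$. In particular, $y=0$ if $t_{ij}\in(ij)^*$.

Otherwise write $t_{ij}=w(ij)^n$ with $n$ maximal. Then $w$ ends in $i$, equals $j$, or ends in $jj$. In each case $y\ge1/4$ after $w$. With $n_i$ denoting the number of letters of type $i$ in $t$, we obtain
$$t_{ij}\notin(ij)^*\ \Longrightarrow\ h_{ij}^\flat(t)\ge4^{-\min(n_i,n_j)-1}.\tag{13}$$

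**The function $h$.** Define
$$h=\frac17\Big(g+\sum_{i<j}h_{ij}\Big).$$
Since $R(0)\ne0$, we have $0\le h(\epsilon)\le1/28$. For $t\ne\epsilon$, the sum of the $h_{ij}(t)$ lies in $[1,4]$, because the type of the last letter belongs to three pairs. Hence $0\le h\le1$. Also $h^\flat\le(1/4+6)/7<1$.

Call $t$ *balanced* if $t_{ij}\in(ij)^*$ for all six pairs.

Suppose that $t$ is not balanced. Then some failing pair has $\min(n_i,n_j)\le|t|/4$. If all four counts are equal, any failing pair will do. Otherwise take a least frequent and a most frequent type. By (12) and (13), this pair satisfies
$$h_{ij}^\flat(t)\ge\tfrac14\,2^{-|t|/2}\ge|g^\flat(t)|,$$
so $h^\flat(t)\ge0$.

If $t$ is balanced, all four counts are equal, so $|t|$ is even. All six detecting terms vanish, and
$$h^\flat(t)=\frac\nu7\,2^{-|t|}E(t).$$
Every vector in $\mathbb N^m$ is the vector of $\alpha$-counts of a balanced word, namely a concatenation of blocks $\alpha_i\beta_2\beta_3\beta_4$. Therefore $h^\flat$ takes a negative value exactly when $R$ has a zero in $\mathbb N^m$. ∎

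## References

[1] P. J. Ramadge and W. M. Wonham, "Supervisory control of a class of discrete event processes," *SIAM J. Control Optim.*, vol. 25, 1987.

[2] F. Lin and W. M. Wonham, "On observability of discrete-event systems," *Inf. Sci.*, vol. 44, 1988.

[3] R. Cieslak, C. Desclaux, A. S. Fawaz, and P. Varaiya, "Supervisory control of discrete-event processes with partial observations," *IEEE Trans. Autom. Control*, vol. 33, 1988.

[4] M. Lawford and W. M. Wonham, "Supervisory control of probabilistic discrete event systems," *Proc. Midwest Symp. Circuits and Systems*, 1993.

[5] V. Pantelic, S. M. Postma, and M. Lawford, "Probabilistic supervisory control of probabilistic discrete event systems," *IEEE Trans. Autom. Control*, vol. 54, 2009.

[6] R. Kumar and V. K. Garg, "Control of stochastic discrete event systems modeled by probabilistic languages," *IEEE Trans. Autom. Control*, vol. 46, 2001.

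[7] W. Deng, J. Yang, and D. Qiu, "Supervisory control of probabilistic discrete event systems under partial observation," arXiv:1805.07196, 2018.

[8] W. Deng, D. Qiu, and J. Yang, "Intersection-based decentralized supervisory control of probabilistic discrete event systems," *IEEE Trans. Autom. Control*, vol. 66, pp. 6171–6178, 2021.

[9] F. Lin, "Control of networked discrete event systems: Dealing with communication delays and losses," *SIAM J. Control Optim.*, vol. 52, 2014.

[10] X. Yin, "Initial-state detectability of stochastic discrete-event systems with probabilistic sensor failures," *Automatica*, vol. 80, 2017.

[11] N. Fijalkow, S. Kiefer, and M. Shirmohammadi, "Trace refinement in labelled Markov decision processes," arXiv:1510.09102.

[12] Z. Dvir, A. Rao, A. Wigderson, and A. Yehudayoff, "Restriction access," *Proc. ITCS*, 2012.

[13] Y. Polyanskiy, A. T. Suresh, and Y. Wu, "Sample complexity of population recovery," *Proc. COLT*, 2017; arXiv:1702.05574.

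[14] B. von Stengel, "Efficient computation of behavior strategies," *Games Econ. Behav.*, vol. 14, 1996.

[15] A. D. Scott and A. D. Sokal, "The repulsive lattice gas, the independent-set polynomial, and the Lovász local lemma," *J. Stat. Phys.*, vol. 118, 2005.

[16] J. P. Bell and D. Smertnig, "Computing the linear hull: Deciding Deterministic? and Unambiguous? for weighted automata over fields," *Proc. LICS*, 2023; arXiv:2209.02260.

[17] S. Seki, "Absoluteness of subword inequality is undecidable," *Theor. Comput. Sci.*, vol. 418, 2012; arXiv:1108.2758.

[18] Y. Matiyasevich, *Hilbert's Tenth Problem*, MIT Press, 1993.
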